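# Pólya Urn LDA Is Not Asymptotically Exact: only the gamma process always selects the right topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pólya Urn LDA speeds up partially collapsed Gibbs sampling by normalizing Poisson variables in place of gamma variables. Each of its steps converges to the exact step as the corpus grows, and for this reason it is regarded as asymptotically exact. We ask where its stationary distribution concentrates. We exhibit corpora drawn from an identifiable LDA model on which the posterior converges to the true topics and the sampler converges to different ones. The cause is an explicit correction to the log-likelihood, produced by the third moment of the Poisson law, which changes the ranking of the modes. We then show that matching more moments does not help. Among nonnegative infinitely divisible laws with the correct mean and variance and an exponential moment, only the gamma law gives a sampler that is consistent whenever the posterior is.

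## 1 Introduction

Latent Dirichlet Allocation (LDA) [1] describes a corpus through $K$ topics, each a distribution over $V$ words. Every document has topic proportions $\theta_d\sim\mathrm{Dir}(\alpha)$, every token has a topic indicator $z_i$, and the rows of the topic matrix $\Phi$ have $\mathrm{Dir}(\beta)$ priors. The partially collapsed sampler [2] alternates between drawing $\Phi$ and updating $z$, and is parallel over documents.

Terenin, Magnusson, Jonsson and Draper [3] made this sampler doubly sparse by replacing the gamma variables behind each Dirichlet draw with Poisson variables of the same mean and variance. They call the resulting algorithm asymptotically exact. The phrase can mean two things.

1. Each step approaches the corresponding exact step as the counts grow.
2. The stationary distribution approaches the posterior.

The first is the statement proved in [3]. The second is what a user of the samples needs. To our knowledge, the stationary distribution has not been studied.

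We show that the second statement is false, even with two topics, two words, a correctly specified model, and all topic-word counts proportional to the corpus size. For example, let $\alpha=(0.1,0.4)$, and let the true topics give one of the words probabilities $(0.6,0.35)$. For a suitable mix of document lengths, the posterior converges to $(0.6,0.35)$, while Pólya Urn LDA converges to a point as close as we like to $(0.2,0.45)$.

Our main tool is a formula that determines which of two nearly tied modes the sampler selects. It covers replacements for the gamma law that match any number of its moments, and it shows that all of them fail.

## 2 Previous Work

*Pólya urn samplers.* The approximation of [3] was carried over to hierarchical Dirichlet processes in [4], with the same step-by-step justification. Our results are compatible with that one-step convergence.

*Perturbed Markov chains.* The bounds in [5], [6], [7] control the stationary error by, roughly, the one-step error times the mixing time. A two-state example in [5] shows that this product is needed in general. Gibbs samplers for LDA can mix exponentially slowly [8], and in that case such bounds leave the question open.

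*Small random perturbations.* We use the large-deviation approach to stationary distributions of Freidlin and Wentzell [9], developed in discrete time by Kifer [10]. That fine details of the noise can decide between stable states is known in evolutionary game theory [11]. It is also known in physics, where diffusion approximations can misweight the states of a bistable system [12]. Our free energy is that of Neal and Hinton [13], and the view of EM as a preconditioned gradient step follows Xu and Jordan [14]. What is new here is the selection formula for urn samplers and its statistical consequences.

## 3 The Stationary Distribution

We treat a family of algorithms together. An *urn process* is a subordinator $(Y_t)_{t\ge0}$, that is, a nondecreasing Lévy process, with $\mathbb E Y_1=\operatorname{Var}Y_1=1$ and $\mathbb E e^{sY_1}<\infty$ for some $s>0$. Let $n_{k,v}$ be the topic-word counts, and let $m^{-i}_{d,k}$ be the document-topic counts without token $i$.

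**Algorithm 3.1 ($Y$-Urn Sampler).** Iterate two steps.

- Draw independent $Y_{k,v}$ with the law of $Y_{n_{k,v}+\beta}$, and set $\phi_{k,v}=Y_{k,v}/\sum_{v'}Y_{k,v'}$.
- In each document $d$, visit the tokens in order, and set $z_i=k$ with probability proportional to $\phi_{k,v(i)}(\alpha_k+m^{-i}_{d,k})$.

The gamma process gives the exact sampler of [2], and the Poisson process gives Pólya Urn LDA. Any rule may be used when a normalizing sum vanishes. Our results hold for every such rule, every $\beta>0$, and every stationary distribution.

### 3.1 Notation

Let $K=2$ and let the words be $0$ and $1$. Write $\phi=(\phi_1,\phi_2)$ for the probabilities of word $1$ in the two topics. Define
$$w_k=\frac{\alpha_k}{\alpha_1+\alpha_2},\qquad q=w\cdot\phi,\qquad x=\phi_1-\phi_2,\qquad e=(w_2,-w_1),$$
so that $\phi=q\mathbf 1+xe$.

The corpus has $D$ one-token documents, among which the frequency of word $1$ tends to $p\in(0,1)$. It also has $(\delta r_\tau+o(1))D$ copies of each word sequence $\tau$ in a finite set of longer sequences. We let $D\to\infty$ with $\delta>0$ small and **fixed**. The weights $r_\tau>0$ may depend on $\delta$, provided they converge as $\delta\to0$ through the values considered. Let $\rho_\tau$ be the limiting number of copies of $\tau$ divided by $D$, including $\rho_1=p$ and $\rho_0=1-p$.

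Let $P_\phi(\tau,z)$ be the joint probability of a document and its indicators. Let $\pi_\phi$ be the collection of conditional laws $P_\phi(\cdot\mid\tau)$. The sweep kernel $S_\phi$ leaves each of them invariant. The limiting negative log-likelihood is
$$U(\phi)=-\sum_\tau\rho_\tau\log P_\phi(\tau)=U_1(q)+\delta U_2(\phi),$$
where $U_1(q)=-p\log q-(1-p)\log(1-q)$.

The *type* $\zeta=(\zeta_\tau)$ of a state records the empirical law of the indicator vectors among the copies of each $\tau$. It determines the topic sizes $\nu_k=n_{k,\bullet}/D$ and the estimated topics $\hat\phi_k=n_{k,1}/n_{k,\bullet}$. We evaluate functions of a type with the limiting weights $\rho_\tau$. A type is *interior* if all four scaled counts are positive.

The free energy of [13] has two decompositions:
$$J(\zeta,\phi)=\sum_{\tau,z}\rho_\tau\zeta_\tau(z)\log\frac{\zeta_\tau(z)}{P_\phi(\tau,z)}=U(\phi)+R(\zeta,\phi)=W(\zeta)+I(\zeta,\phi).\tag{1}$$
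Here, with $\mathrm{kl}$ the Bernoulli divergence,
$$R=\sum_\tau\rho_\tau\mathrm{KL}(\zeta_\tau\|\pi_{\phi,\tau}),\qquad I=\sum_k\nu_k\,\mathrm{kl}(\hat\phi_k\|\phi_k),\qquad W(\zeta)=J(\zeta,\hat\phi(\zeta)).$$

By Stirling's formula, a type has posterior probability $\exp(-D[W(\zeta)-\min W]+o(D))$, uniformly. There are polynomially many types. Hence the posterior concentrates, exponentially fast, at the types $\pi_\phi$ for which $\phi$ is a global minimizer of $U$.

### 3.2 Intuition

Let $\Lambda^*$ be the Legendre transform of $\log\mathbb Ee^{sY_1}$. It is analytic near $1$, and its values there determine the law of $Y$. For the gamma process it equals $y-1-\log y$. For any other urn process, therefore,
$$\Lambda^*(y)=y-1-\log y+c_Y(y-1)^j+O(|y-1|^{j+1})\tag{2}$$
for some $j\ge3$ and $c_Y\neq0$. For the Poisson process, $\Lambda^*(y)=y\log y-y+1$, so $j=3$ and $c_Y=1/6$.

Typical fluctuations see only the quadratic part of (2), which is why single steps look exact. The weights of the modes depend on rare passages between them, and these see the remainder.

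The one-token documents hold $\phi$ near the line $q=p$. Along this line the longer documents create barriers of height of order $\delta$. The chain climbs a barrier in order $1/\delta$ steps of size of order $\delta$, and each step is mispriced by order $\delta^j$. The probability of a passage is thus wrong by a factor exponential in $\delta^{j-1}D$. The errors in the two directions need not cancel.

### 3.3 Mode Selection

With $\phi=p\mathbf1+xe$, define
$$F(x)=\lim_{\delta\to0}U_2(\phi),\qquad g(x)=\sum_k\frac{w_ke_k^2}{\phi_k(1-\phi_k)},$$
$$\kappa(x)=c_Y\sum_kw_ke_k^j\left[\phi_k^{1-j}+(-1)^j(1-\phi_k)^{1-j}\right].$$
Let $G$ be an antiderivative of $\kappa\,(F'/g)^{j-1}$.

**Assumption 3.2 (Two Wells).** There is an interval $[x_L,x_R]$ on which $p\mathbf1+xe\in(0,1)^2$ and $F$ has exactly three critical points. They are nondegenerate and interior: two minima $x_A,x_B$, and a maximum $x_O$ between them. Both $F(x_L)$ and $F(x_R)$ exceed $F(x_O)$.

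Let $\mathcal K=\{|q-p|\le u_0,\ x_L\le x\le x_R\}$ for a small constant $u_0$. For small $\delta$, the function $U$ is uniformly convex in $q$ on $\mathcal K$, with minimizer $q_\delta(x)=p+O(\delta)$. The profile $\bar U(x)=\min_qU$ satisfies $(\bar U-U_1(p))/\delta\to F$ in $C^2$. So $U$ has exactly three critical points $A,O,B$ in $\mathcal K$, and their $x$-coordinates tend to $x_A,x_O,x_B$.

The posterior ranks $A$ and $B$ by $U$. The next theorem says that, near a tie, the sampler ranks them by $U+\delta^{j-1}G$. A *KKT point* is a point of $[0,1]^2$ where $U$ is finite and no feasible direction has negative derivative.

**Theorem 3.3 (Mode Selection).** *Let $Y$ be an urn process other than the gamma process. Suppose that Assumption 3.2 holds, that $U(B)-U(A)=o(\delta^{j-1})$, and that*
$$\Gamma=\int_{x_B}^{x_A}\kappa(x)\left(\frac{F'(x)}{g(x)}\right)^{j-1}dx>0 .$$
*Then the following hold for every sufficiently small $\delta$.*

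1. *Some neighborhood of $\pi_A$ has stationary probability exponentially small in $D$.*
2. *If $A,O,B$ are the only KKT points, the same is true of the complement of every neighborhood of $\pi_B$.*

*Proof.* Let $\mathcal A$ and $\mathcal N$ be disjoint sets of states. Suppose that from each state of $\mathcal A$, the chain hits $\mathcal N$ within $T$ steps with probability at least $P_1$. Suppose that from each state of $\mathcal N$, it hits $\mathcal A$ before returning to $\mathcal N$ with probability at most $P_2$. Passages in the two directions alternate, so they have the same stationary rate. Every stationary law $\mu$ therefore satisfies
$$\mu(\mathcal A)\le TP_2/P_1.\tag{3}$$

Set
$$h_A=U(O)-U(A)+\delta^{j-1}\,[G(x_O)-G(x_A)+\Gamma/3],$$
$$h_B=U(O)-U(B)+\delta^{j-1}\,[G(x_O)-G(x_B)-\Gamma/3].$$
Then $h_B-h_A=\delta^{j-1}(\Gamma/3+o(1))>0$. Appendix B shows that (3) applies to neighborhoods of $\pi_A$ and $\pi_B$, with $P_1=e^{-Dh_A}$ and $P_2=e^{-Dh_B+o(D)}$, and then proves the second claim. ∎

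## 4 Inconsistency Results

We now draw the corpus from the model. Fix $\alpha_1<\alpha_2$ and true topics $\phi^*$ with
$$p=w\cdot\phi^*<\tfrac12,\qquad 0<|\phi_1^*-p|\le p/2.\tag{4}$$
Draw independently $D$ documents of length one, $\lfloor\delta D\rfloor$ of length two, and $\lfloor\delta^jD\rfloor$ of length three. Statements below hold for almost every sequence of such corpora. The *mirror image* of $\phi^*$ is $\phi^\dagger=2p\mathbf1-\phi^*$. Since $w_1\ne w_2$, it is not a relabeling of $\phi^*$.

**Lemma 4.1 (The Likelihood).** *Assumption 3.2 holds for these corpora. For small $\delta$, one minimum of $U$ in $\mathcal K$ is $\phi^*$, which is the unique global minimizer. The other tends to $\phi^\dagger$ as $\delta\to0$, and its value is larger by $O(\delta^j)$. These two points and $O$ are the only KKT points.*

*Proof.* Given $\theta$, the words of a document are independent with success probability $X=q+x(\theta_1-w_1)$. Documents of length $\ell$ determine the first $\ell$ moments of $X$. The third central moment of $\theta_1$ is nonzero, so three moments determine $(q,x)$. Hence $\phi^*$ is the unique global minimizer. The mirror image has the same first two moments, so $U(\phi^\dagger)-U(\phi^*)=O(\delta^j)$.

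Let $\varepsilon=|\phi_1^*-\phi_2^*|$, $s=x^2\operatorname{Var}\theta_1$ and $s^*=\varepsilon^2\operatorname{Var}\theta_1$. On the line $q=p$, a two-token document has law
$$P_s=\big(p^2+s,\ p(1-p)-s,\ p(1-p)-s,\ (1-p)^2+s\big).$$
Up to a constant, $F=\mathrm{KL}(P_{s^*}\|P_s)$, which has positive second derivative in $s$. So the critical points of $F$ are $0$ and $\pm\varepsilon$, and all are nondegenerate.

Take $x_R=-x_L=1.9\varepsilon$. By (4), this interval gives points of $(0,1)^2$ with $s<p^2$, so $P_s\le2P_0$ on it. Write $\Sigma=\sum_\tau1/P_0(\tau)$. The inequality $a\log(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$ and the $\chi^2$ bound give, at either endpoint,
$$\mathrm{KL}(P_{s^*}\|P_s)\ge\tfrac14(s-s^*)^2\Sigma>(s^*)^2\Sigma\ge\mathrm{KL}(P_{s^*}\|P_0).$$
This verifies Assumption 3.2.

It remains to locate the KKT points. We have $|\nabla U_2|\le C/(q(1-q))$. Indeed, near $(0,0)$ a document with $a$ ones has $P_\phi(\tau)\ge cq^a$ and $|\nabla P_\phi(\tau)|\le Cq^{a-1}$. The corner $(1,1)$ is symmetric, and elsewhere $P_\phi(\tau)$ is bounded below.

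The derivative of $U_1$ in the feasible direction $p\mathbf1-\phi$ is $-(q-p)^2/(q(1-q))$. So every KKT point has $q-p=O(\sqrt\delta)$, and there $e\cdot\nabla U=\delta(F'(x)+o(1))$. Near either end of the segment $\{q=p\}$, moving along $\pm e$ toward $x=0$ is feasible and has negative derivative. Thus all KKT points are interior critical points with $x$ near $0$ or $\pm\varepsilon$, and they lie in $\mathcal K$. ∎

**Theorem 4.2 (Pólya Urn LDA Is Inconsistent).** *Let $Y$ be the Poisson process, let $\alpha_1<\alpha_2$, and let $\phi^*$ satisfy (4) with $\phi_1^*>p$. For every sufficiently small $\delta$ there is a point $B\ne\phi^*$ such that, as $D\to\infty$,*
$$\hat\phi\to\phi^*\ \text{ under the posterior},\qquad\hat\phi\to B\ \text{ under the stationary law},$$
*in probability. The total variation distance between the two laws tends to $1$ exponentially fast. As $\delta\to0$, the point $B$ tends to the mirror image $\phi^\dagger$.*

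*Proof.* By Lemma 4.1 and Theorem 3.3, it suffices to show that $\Gamma>0$ for $x_A=\varepsilon$ and $x_B=-\varepsilon$. Put $v=p(1-p)$, $v_k=\phi_k(1-\phi_k)$ and $u=w_1w_2x^2$. Then $w_1v_1+w_2v_2=v-u>0$, and
$$\frac\kappa{g^2}=\frac{w_2^2v_2^2(1-2\phi_1)-w_1^2v_1^2(1-2\phi_2)}{6w_1w_2(v-u)^2}.$$
Both the denominator and $F'^2$ are even in $x$, so only the even part of the numerator contributes to $\Gamma$. Substituting $\phi_1=p+w_2x$ and $\phi_2=p-w_1x$ shows that this part equals
$$(1-2p)(w_2-w_1)(v^2+4uv-u^2).$$
It is positive because $p<\frac12$, $w_1<w_2$ and $u<v$. ∎

If instead $\phi_1^*<p$, the same argument shows that the sampler converges to $\phi^*$. Whichever member of a mirror pair generated the data, the sampler selects the mode in which the rarer topic makes less use of the rarer word.

One might hope to repair the algorithm by matching more moments, and this can be done without losing sparsity. Let $y_i,\omega_i$ be the nodes and weights of $n$-point Gauss–Laguerre quadrature. The compound Poisson process with jumps $y_i$ at rates $\omega_i/y_i$ has an atom at zero and shares its first $2n$ cumulants with the gamma process. The case $n=1$ is the Poisson process. None of these succeeds.

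**Theorem 4.3 (Only the Gamma Process Works).** *Let $Y$ be any urn process other than the gamma process. There are $\alpha$ and $\phi^*$ for which every conclusion of Theorem 4.2 holds for the $Y$-urn sampler.*

*Proof.* Take $p=1/4$ and let $h=\kappa/g^{j-1}$. As $w_1\to0$,
$$w_1^{j-2}h(x)\to c_Y\left[(1-p-x)^{j-1}+(-1)^j(p+x)^{j-1}\right]$$
in $C^1$ near $x=0$. So for small $w_1$ we have $h(0)\ne0$ if $j$ is odd, and $h'(0)\ne0$ if $j$ is even. The function $F'$ is odd and is negative on $(0,\varepsilon)$. In both cases,
$$\int_{-\varepsilon}^{\varepsilon}h\,F'^{\,j-1}dx=\int_0^\varepsilon\left[h(x)+(-1)^{j-1}h(-x)\right]F'(x)^{j-1}dx\ne0$$
for small $\varepsilon$. Exchanging $\phi^*$ with its mirror image preserves $F$ and reverses the sign of $\Gamma$. Choose the one for which $\Gamma>0$, and apply Lemma 4.1 and Theorem 3.3. ∎

## 5 Discussion

We have established three facts about urn approximations.

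1. Pólya Urn LDA can converge to the wrong topics on correctly specified data, although each of its steps converges to the exact one.
2. Near a tie, the mode it selects is determined by the explicit correction $\delta^2G$ to the negative log-likelihood.
3. Matching further moments raises the power of $\delta$ in this correction, but only the gamma process removes the failure.

Asymmetric document-topic priors are a recommended choice in practice [15], but the loss of exactness does not depend on them. Appendix A gives an example with the symmetric prior $\alpha=0.1$ used in [3]. That corpus is not drawn from the model.

The analysis has limits. Our corpora consist mostly of one-token documents, which makes the correction computable, and we do not quantify how small $\delta$ must be. The passages between modes take exponential time, so our results do not conflict with the agreement over 1,000 iterations reported in [3]. We do not know how large the effect is on natural text.

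The results do show that convergence of individual steps cannot certify an approximate sampler for a multimodal posterior. The weights of the modes depend on the tails of the approximating law, and no finite number of moments determines those.

## Appendix A: A Symmetric Prior

**Proposition A.1.** *Let $\alpha_1=\alpha_2=0.1$. There is a sequence of corpora, with documents of length at most four, on which the total variation distance between the posterior and the stationary law of Pólya Urn LDA tends to $1$.*

*Proof.* Take $p=\frac12$, and use the longer documents $0011$, $11$ and $01$ with weights $1$, $r_1$ and $r_2$. The variable $2\theta_1-1$ has second moment $5/6$ and fourth moment $25/32$. With $s=5x^2/6$ and $Q(s)=1-2s+9s^2/8>0$, this gives
$$F=\text{const}-\log Q(s)-r_1\log(1+s)-r_2\log(1-s).$$
Hence $(1-s^2)\,dF/ds=f(s)-\ell(s)$, where $\ell(s)=r_1(1-s)-r_2(1+s)$ and, with $t=9s-8$,
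$$f(s)=\frac{(2-9s/4)(1-s^2)}{Q(s)}=\frac29\left[t+16-\frac{25t+128}{t^2+8}\right].$$
Note that $Q\,(f-\ell)$ is a polynomial of degree at most three.

The zeros of $f''$ are those of $25t^3+384t^2-600t-1024$, which changes sign on $(-1.1,-1)$. Let $s_0<7/9$ be such a zero. There $0<f<1$, and
$$f'(s_0)=2-\frac{2(200-256t-25t^2)}{(t^2+8)^2}<-8.$$
The tangent line $\ell_0$ at $s_0$ therefore has $\ell_0(-1)>0>\ell_0(1)$, so it corresponds to positive weights $r_1,r_2$. Moreover $Q\,(f-\ell_0)=c_0(s-s_0)^3$, and evaluating at $s=1$ shows that $c_0>0$.

Now take
$$\ell=\ell_0+\frac{c_0}{Q(s_0)}\left[\eta^2(s-s_0)+\gamma\eta^3\right],\qquad|\gamma|\le\tfrac1{10},$$
and write $s=s_0+\eta u$. For some $c_1>0$,
$$F=\text{const}+c_1\eta^4\left(u^4/4-u^2/2-\gamma u\right)+O(\eta^5)$$
in $C^2$ on $|u|\le2$. Fix a small $\eta$. Assumption 3.2 then holds on the corresponding interval of positive $x$, with wells $0<x_A<x_B$. The cubic has no further roots, so the global minima of $F$ are among $\pm x_A,\pm x_B$.

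The difference $F(x_B)-F(x_A)$ changes sign as $\gamma$ varies. For small $\delta$ we can therefore choose $\gamma$ so that $U(B)-U(A)=\delta^3$. Pass to a sequence $\delta\to0$ along which $\gamma$ converges. Global minimizers of $U$ approach those of $F$ on the line $q=p$, so the posterior concentrates at $\pi_A$ and its relabeling.

The function $y^{-2}-(1-y)^{-2}$ is decreasing, so $\kappa(x)<0$ for $x>0$. Since $x_A<x_B$, we get $\Gamma>0$. Apply the first part of Theorem 3.3 to this interval and to its reflection. ∎

## Appendix B: Proof of the Mode Selection Theorem

We take $x_B<x_A$. The other order is identical. Constants $C,c$ and the $O(\cdot)$ notation are uniform in small $\delta$ and in the length of a path, until we fix $\delta$ in Lemma B.5.

### Path costs

From an interior type $\zeta$, Cramér's theorem and the contraction principle [16] give the draw of $\phi$ the rate function
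$$\tilde I(\zeta,\phi)=\sum_k\nu_k\inf_{s>0}\left[\hat\phi_k\Lambda^*\!\Big(\frac{s\phi_k}{\hat\phi_k}\Big)+(1-\hat\phi_k)\Lambda^*\!\Big(\frac{s(1-\phi_k)}{1-\hat\phi_k}\Big)\right].$$
For the gamma process the bracket is $s-1-\log s+\mathrm{kl}(\hat\phi_k\|\phi_k)$, so $\tilde I=I$.

In general, let $\xi=\phi-\hat\phi$, with $\hat\phi\in\mathcal K$ and $\nu_k\ge w_k/2$. Then $\tilde I\ge c|\xi|^2$, because $\Lambda^*(y)\ge c\min(1,(y-1)^2)$. For small $\xi$, by (2), the minimizing $s$ is $1+O(|\xi|^{j-1})$. Replacing it by $1$ changes the value by $O(|\xi|^{2j-2})$. Since $2j-2\ge j+1$,
$$\tilde I-I=c_Y\sum_k\nu_k\xi_k^j\left[\hat\phi_k^{1-j}+(-1)^j(1-\hat\phi_k)^{1-j}\right]+O(|\xi|^{j+1}).\tag{5}$$

Given $\phi\in(0,1)^2$, the documents move independently. By Sanov's theorem the new type $\zeta'$ has rate function
$$L(\zeta,\zeta'\mid\phi)=\sum_\tau\rho_\tau\min_\gamma\mathrm{KL}(\gamma\,\|\,\zeta_\tau\otimes S_\phi),$$
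where $\gamma$ ranges over couplings of $\zeta_\tau$ and $\zeta'_\tau$. Define $L^*$ in the same way from the reverse-order sweep $S_\phi^*$, which is the time reversal of $S_\phi$.

A *path* is a sequence $\zeta^0,\phi^1,\zeta^1,\dots,\phi^T,\zeta^T$. Its exact forward costs, exact backward costs and actual costs are
$$\begin{aligned}
a_t&=I(\zeta^{t-1},\phi^t)+L(\zeta^{t-1},\zeta^t\mid\phi^t),\\
b_t&=I(\zeta^{t},\phi^t)+L^*(\zeta^{t},\zeta^{t-1}\mid\phi^t),\\
\tilde a_t&=\tilde I(\zeta^{t-1},\phi^t)+L(\zeta^{t-1},\zeta^t\mid\phi^t).
\end{aligned}$$
A bullet denotes a sum over $t$.

Composing the one-step principles gives the following standard bounds, for fixed $T$ and $h$ and paths in compact interior sets.

- The chain follows a given path, to any fixed accuracy, with probability at least $e^{-D(\tilde a_\bullet+\epsilon)}$ if it starts close enough to $\zeta^0$.
- It stays a fixed distance from all paths of cost at most $h$ with probability at most $e^{-D(h-\epsilon)}$, uniformly over compact sets of starting types.

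Here $\epsilon>0$ is arbitrary and $D$ is large. We only use the second bound with $h=O(\delta)$, at types with $\hat\phi\in\mathcal K$ and $\nu_k\ge w_k/2$. From such types, a degenerate draw or a draw of $\phi$ at a fixed distance from $\hat\phi$ has probability at most $e^{-cD}$, and so can be ignored.

Expanding $\mathrm{KL}(\gamma\|\pi_\phi\otimes S_\phi)$ by the chain rule in both directions gives $R(\zeta,\phi)+L=R(\zeta',\phi)+L^*$. Together with (1), this yields
$$a_t-b_t=W(\zeta^t)-W(\zeta^{t-1}).\tag{6}$$

### The noiseless dynamics

Let $M(\phi)=\hat\phi(\pi_\phi)$ be the EM map, and let $Z(\phi)=\phi-M(\phi)$. Differentiating (1) at $\zeta=\pi_\phi$ gives
$$H Z=\nabla U,\qquad H=\operatorname{diag}\left(\frac{\nu_k(\pi_\phi)}{\phi_k(1-\phi_k)}\right).\tag{7}$$
On $\mathcal K$ we have $\nu_k(\pi_\phi)=w_k+O(|q-p|+\delta)$. The component $\omega=w\cdot Z$ has the form
$$\omega(\phi)=\lambda(\phi)(q-p)+\delta\chi(\phi),\qquad\lambda=\frac{w^\top H^{-1}w}{q(1-q)},\tag{8}$$
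where $\lambda$ and $\chi$ are bounded in $C^2$. At $\delta=0$ and $q=p$, we have $\lambda=1-w_1w_2x^2/(p(1-p))\in(0,1]$. We choose $u_0$ so small that $|1-\lambda|\le1-c$ on $\mathcal K$.

**Lemma B.1 (Noiseless Orbits).** *From an interior type $\zeta^0$, iterate $\phi^t=\hat\phi(\zeta^{t-1})$ and $\zeta^t=\zeta^{t-1}S_{\phi^t}$.*

1. *The segments $[\phi^t,\phi^{t+1}]$ lie in $\{U\le W(\zeta^0)\}$. Every limit point of $\zeta^t$ has the form $\pi_\phi$ with $M(\phi)=\phi$. The same holds with $S^*$ in place of $S$.*
2. *If $A,O,B$ are the only KKT points, then $\zeta^t$ converges to $\pi_A$, $\pi_O$ or $\pi_B$.*

*Proof.* We have $J(\zeta^t,\phi^t)\le W(\zeta^{t-1})$, and $J(\zeta^t,\cdot)$ is convex, dominates $U$, and is minimized at $\phi^{t+1}$. This gives the claim about segments.

After one sweep, the one-token documents ensure that $\nu_k\ge w_k\min(p,1-p)$. Here $a_t=0$, so (6) and Pinsker's inequality give $W(\zeta^{t-1})-W(\zeta^t)\ge c|\phi^{t+1}-\phi^t|^2$. Thus the increments of $\phi^t$ tend to zero.

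The sublevel set avoids $(0,0)$ and $(1,1)$. On it, $S_\phi$ and $\pi_\phi$ are continuous. The sweeps also contract total variation uniformly, since with probability bounded below every token takes the topic that gives its word the larger probability. Hence $\zeta^t-\pi_{\phi^t}\to0$, which proves the first part. The argument for $S^*$ is the same.

For the second part, by (7), a fixed point of $M$ is a corner, a critical point of $U$ along an edge, or an interior critical point. For small $\delta$, the derivative of $U$ along an edge is a nonzero rational function. So there are finitely many fixed points, and $\phi^t$ converges.

Suppose that $\phi^t_k\to0$. The probability that a sweep assigns a given token of word $1$ to topic $k$ contains a factor $\phi_k$. Therefore $\hat\phi_k(\zeta S_\phi)/\phi_k$ extends continuously to $\phi_k=0$. By (7),
$$\lim\frac{\phi_k^{t+1}}{\phi^t_k}=\lim\frac{M_k(\phi^t)}{\phi^t_k}=1-\frac{\partial_kU}{\nu_k}.$$
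This limit cannot exceed $1$, so $\partial_kU\ge0$. The case $\phi_k^t\to1$ is symmetric. Hence the limit is a KKT point. ∎

### The excess cost

Write $\hat\phi^t=\hat\phi(\zeta^t)$, and let $x_t$ be its $x$-coordinate. Call a path *regular* if all $\phi^t$ and $\hat\phi^t$ lie in $\mathcal K$, all $\nu_k(\zeta^t)\ge w_k/2$, and $a_\bullet+b_\bullet\le C_0\delta$ for a given constant $C_0$. Define its terminal excess by
$$E=W(\zeta^T)-\bar U(x_T)=\big[U(\hat\phi^T)-\bar U(x_T)\big]+R(\zeta^T,\hat\phi^T).$$
Both terms on the right are nonnegative.

The next lemma is the main estimate. Up to errors that $b_\bullet+E$ can absorb, the effect of replacing the gamma process depends only on the endpoints of the path.

**Lemma B.2 (Excess Cost).** *Uniformly over regular paths of any length,*
$$\left|\tilde a_\bullet-a_\bullet-\delta^{j-1}[G(x_T)-G(x_0)]\right|\le C\sqrt\delta\,(b_\bullet+E)+o(\delta^{j-1}).$$

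*Proof.* Let $\|\cdot\|$ be the $\ell^2$ norm in $t$. Call a sequence *negligible* if its norm is $O(\sqrt{b_\bullet+E}+\delta)$. Put $\xi_t=\phi^t-\hat\phi^{t-1}$, $Z_t=Z(\phi^t)$ and $\psi=\bar U'/g$. Then $\psi$ and $\psi'$ are $O(\delta)$, and $\psi/\delta\to F'/g$ uniformly. We will show that $\xi_t-\psi(x_t)e$ is negligible.

Pinsker's inequality gives $|\xi_t|^2\le Ca_t$ and $|\phi^t-\hat\phi^t|^2\le Cb_t$. So $\xi_t$ and the increments of $\phi^t$ and $x_t$ have norm $O(\sqrt\delta)$.

*Step 1: memory of the longer documents.* Let $y_t=\sum_\tau r_\tau|\zeta_\tau^{t-1}-\pi_{\phi^t,\tau}|_1$, summed over the longer documents. Contraction of the sweep and Pinsker's inequality give
$$y_{t+1}\le(1-c)y_t+C\sqrt{a_t/\delta}+C|\phi^{t+1}-\phi^t|.$$
Since $y_1\le C$, we get $\|y\|\le C$. For one-token documents, the reverse sweep is an exact draw from $\pi_{\phi^t}$. Their part of $\zeta^{t-1}$ is therefore within $C\sqrt{b_t}$ of $\pi_{\phi^t}$, and
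$$\xi_t=Z_t+O(\sqrt{b_t}+\delta y_t).\tag{9}$$
Thus $\xi_t-Z_t$ is negligible and $\|Z\|=O(\sqrt\delta)$. By (8), $q-p=O(\sqrt\delta)$ along the whole path.

*Step 2: the normal component.* By (9), the sequence $\phi^{t-1}-\phi^t+Z_t$ is negligible. By (8), $\nabla\omega=\lambda w+O(\sqrt\delta)$ along the path. Taylor expansion gives
$$\omega(\phi^{t-1})=(1-\lambda(\phi^t))\,\omega(\phi^t)+\text{a negligible sequence}.$$
This recursion contracts backward in time. For its terminal value, uniform convexity in $q$ places $\hat\phi^T$ within $C\sqrt E$ of the point with coordinates $(q_\delta(x_T),x_T)$. So (7) gives
$$|Z_T|\le C\big(\sqrt{b_T}+\sqrt E+|\bar U'(x_T)|\big).\tag{10}$$
Hence $\omega(\phi^t)$ is negligible.

*Step 3: the tangential component.* At $\phi^t$, write $Z=\omega\mathbf1+\sigma e$ and take the inner product of (7) with $e$. We have $e^\top He=g(x)+O(\sqrt\delta)$ and $e\cdot\nabla U=\bar U'(x)+O(\delta|q-q_\delta(x)|)$. Also $|q-q_\delta(x)|\le C|\partial_qU|\le C|Z|$. Therefore
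$$Z=\psi(x)e+O(|\omega|+\sqrt\delta\,|Z|),$$
where $x=x_t+O(\sqrt{b_t})$. With $\psi_t=\psi(x_t)$, it follows that
$$d_t=|\xi_t-\psi_te|+|x_t-x_{t-1}-\psi_t|$$
is negligible. It also follows that $\|\psi_t\|$ and $\|d\|$ are $O(\sqrt\delta)$.

*Step 4: summation.* Along the path, $\nu(\zeta^{t-1})=w+O(\sqrt\delta)$ and $\hat\phi^{t-1}=p\mathbf1+x_te+O(\sqrt\delta)$. By (5),
$$\tilde a_t-a_t=\int_{x_{t-1}}^{x_t}\kappa\psi^{j-1}dx+O\Big(\sqrt\delta|\psi_t|^j+\delta^{j-1}(x_t-x_{t-1})^2+|\psi_t|^{j-1}d_t+d_t^j\Big).$$
The first two error terms sum to $O(\delta^{j-1/2})$. By Cauchy–Schwarz and $j\ge3$, the third sums to at most
$$C\delta^{j-3/2}\big(\sqrt{b_\bullet+E}+\delta\big)\le C\sqrt\delta\,(b_\bullet+E)+C\delta^{j-1/2}.$$
The fourth sums to at most $\|d\|^j$. Since $\|d\|\le C\min(\sqrt\delta,\sqrt{b_\bullet+E}+\delta)$, it obeys the same bound. The integrals sum to $\delta^{j-1}[G(x_T)-G(x_0)+o(1)]$. ∎

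### Passages between the modes

**Lemma B.3 (Leaving $A$).** *From each of $\pi_A$ and $\pi_O$ there is a path into any given neighborhood of $\pi_B$ with cost $\tilde a_\bullet<h_A$.*

*Proof.* We have $U>U(O)$ on $\partial\mathcal K$. So $\{U<U(O)\}$ has two components inside $\mathcal K$, one containing $A$ and one containing $B$. Take $\phi$ in the first, as close to $O$ as we wish, and run the noiseless iteration with $S^*$ from $\pi_\phi$. The segment from $\phi$ to $M(\phi)$ lies in $\{U\le U(\phi)\}$, by convexity of $J(\pi_\phi,\cdot)$. By Lemma B.1, the orbit stays in this component and converges to $\pi_A$.

Read a long initial piece of the orbit backward. The resulting path has $b_t=0$, so (6) gives $a_\bullet\le U(O)-U(A)$. The path is regular, and $E\to0$ as $\phi\to O$. Lemma B.2 gives
$$\tilde a_\bullet\le U(O)-U(A)+\delta^{j-1}[G(x_O)-G(x_A)]+o(\delta^{j-1}).$$

Similarly, the forward orbit from $\pi_{\phi'}$, with $\phi'$ near $O$ in the other component, converges to $\pi_B$ at zero cost. The one-step cost is continuous and vanishes at the constant steps at $\pi_A$ and $\pi_O$. So the pieces can be joined to each other, and to $\pi_A$ or $\pi_O$, at arbitrarily small cost. ∎

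Let $x^\circ$ be the $x$-coordinate of $O$. Fix $x'\in(x_L,x_B)$ with $F(x')>F(x_O)$. Let $\mathcal N$ be a closed ball around $\pi_B$ of radius at most $\delta^j$. Call a path *cheap* if it starts in $\mathcal N$ and has $\tilde a_\bullet\le h_B$.

**Lemma B.4 (Leaving $B$).** *Every cheap path is regular and has $\tilde a_t\ge a_t/2$. It satisfies $x'<x_t<x^\circ$ throughout, and stays at distance at least $\delta^j$ from $\pi_O$.*

*Proof.* Stop the path at the first time $T$ at which one of the last two conditions fails, or at its end if there is no such time.

We first check regularity, by induction on $t$. Each step costs $O(\delta)$, so $\xi_t=O(\sqrt\delta)$ and $\hat\phi^t=M(\phi^t)+O(\sqrt\delta)$. By (8),
$$|q(\hat\phi^t)-p|\le(1-c)\,|q(\hat\phi^{t-1})-p|+C\sqrt\delta.$$
So $q-p$, $\nu-w$ and the increments of $x_t$ all remain $O(\sqrt\delta)$, and the stopped path stays in $\mathcal K$. By (5), $a_t\le2\tilde a_t$. Since $W\ge U_1(p)\ge U(B)-C\delta$, equation (6) gives $b_\bullet=O(\delta)$. The stopped path is thus regular.

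By (6) and Lemma B.2,
$$\tilde a_\bullet\ge\bar U(x_T)-U(B)+\delta^{j-1}[G(x_T)-G(x_B)]+\tfrac12(b_\bullet+E)-o(\delta^{j-1}).\tag{11}$$
We show that this exceeds $h_B$ if a condition fails at time $T$.

If $x_T\le x'$, then $\bar U(x_T)\ge U(O)+c\delta$, which suffices. If $\zeta^T$ is within $\delta^j$ of $\pi_O$, then $x_T=x^\circ+O(\delta^j)$, which also suffices.

Finally, suppose that $x_{T-1}<x^\circ\le x_T$. Comparing $\zeta^{T-1}$ with $\zeta^TS^*_{\phi^T}$, and $\zeta^T$ with $\pi_{\hat\phi^T}$, Pinsker's inequality gives $y_T\le C\sqrt{(b_T+E)/\delta}$. Also $|\bar U'(x_T)|\le C\delta(x_T-x^\circ)$. By (9) and (10),
$$x_T-x^\circ\le x_T-x_{T-1}\le C\sqrt{b_T+E}+C\delta(x_T-x^\circ).$$
Hence $(x_T-x^\circ)^2\le C(b_T+E)$, and so $\bar U(x_T)\ge U(O)-C\delta(b_T+E)$. The term $\frac12(b_\bullet+E)$ in (11) absorbs this loss. Since $G(x_T)=G(x_O)+o(1)$, the cost again exceeds $h_B$. ∎

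**Lemma B.5 (Arbitrary Starting States).** *Fix $\delta$, and suppose that $A,O,B$ are the only KKT points. From any state, the chain hits $\mathcal N$ within $O(\log D)$ steps with probability at least $e^{-Dh_A}$, for large $D$.*

*Proof.* We first make all four counts proportional to $D$. Suppose that $n_{k,v}+\beta\ge c_1 2^t$ for all $k,v$, and that $2^t\le\eta D$ for a small $\eta$. This holds at $t=0$ if $c_1\le\beta$.

By independence of increments, $\mathbb P(Y_{k,v}\ge2^t)\ge\mathbb P(Y_{c_1}\ge1)^{2^t}$, and the base is positive. The exponential moment gives $\mathbb P(Y_{k,v}>C_1D)\le e^{-D}$ for some $C_1$. So with probability at least $e^{-C2^t}$, every entry of $\Phi$ is at least $2^t/(2C_1D)$.

Each one-token document with word $v$ then takes topic $k$ with probability at least $w_k\phi_{k,v}$. Split the documents of each word into two halves, one for each topic. The four resulting binomial counts are independent. With probability bounded below, all of them are at least $c_22^t$, where $c_2$ does not depend on $c_1$. Taking $c_1\le c_2/2$ closes the induction.

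Thus in $O(\log D)$ steps, with probability at least $e^{-C\eta D-C\log D}$, the chain reaches a compact set of interior types. By Lemma B.1, compactness and the law of large numbers, it then comes arbitrarily close to $\pi_A$, $\pi_O$ or $\pi_B$ in bounded time, with probability tending to one. Apply Lemma B.3 and take $\eta$ small. ∎

### Completion of the proof of Theorem 3.3

Fix a small $\delta$. Let $\mathcal C$ be the closure of the set of endpoints of cheap paths. By Lemma B.4, it is a compact set of interior types that contains neither $\pi_A$ nor $\pi_O$. Noiseless steps are free, so they preserve $\mathcal C$. By Lemma B.1, every orbit in $\mathcal C$ converges to $\pi_B$. Hence $\mathcal C$ has a compact neighborhood $\mathcal C'$, not containing $\pi_A$, from which the chain hits $\mathcal N$ in bounded time with probability tending to one.

Suppose that $a_t+b_t=0$. Then $\phi^t=\hat\phi^{t-1}$ and $\zeta^{t-1}=\zeta^{t-1}S_{\phi^t}S_{\phi^t}^*$. So $\zeta^{t-1}=\pi_{\phi^t}$, and $\phi^t$ is a critical point. In $\mathcal C$ this happens only at $\pi_B$.

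By compactness, $a_t+b_t$ is therefore bounded below on those steps of cheap paths that start outside the ball concentric with $\mathcal N$ of half its radius. So every cheap path returns to that ball within a bounded time $T_0$. Apply the large-deviation upper bound to the first $T_0$ steps. It shows that the chain started in $\mathcal N$ leaves $\mathcal C'$ before returning to $\mathcal N$ with probability at most $e^{-Dh_B+o(D)}$.

For the first claim, apply (3) and Lemma B.3 with $\mathcal A$ a small neighborhood of $\pi_A$. This gives
$$\mu(\mathcal A)\le e^{-D(h_B-h_A)+o(D)}.$$

For the second claim, Lemma B.5 gives the same bound for the whole complement of $\mathcal C'$. It remains to treat $\mathcal C'\setminus\mathcal U$ for a given neighborhood $\mathcal U$ of $\pi_B$. Among types with $\hat\phi\in\mathcal K$, $x\le x^\circ$ and $\nu_k\ge w_k/2$, the function $W$ is uniquely minimized at $\pi_B$. Cheap paths stay in this compact set and satisfy $\tilde a_\bullet\ge\frac12[W(\zeta^T)-W(\zeta^0)]$.

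So if $\mathcal N$ is chosen small enough, the cost of leaving a fixed smaller neighborhood of $\pi_B$ inside $\mathcal U$ is bounded below. Then (3) applies to $\mathcal A=\mathcal C'\setminus\mathcal U$, with $P_1\to1$ and $P_2$ exponentially small. ∎
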